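# The exact blow-up factor for hierarchical Bayes credible balls

Claude

*Autonomous unpublished manuscript*

Szabó, van der Vaart and van Zanten [13, Theorem 1.1] show that hierarchical Bayes credible balls cover polished tail parameters once their radius is multiplied by a sufficiently large factor. The factor they offer is exponential in the upper bound $A$ on the prior regularity. We determine the critical factor exactly: the worst-case coverage tends to one above it, and to zero below it. We also show that for regular truths the critical factor is one, and obtain a zero–one law for the ball that is not blown up at all. The main results are stated in Section 1, and earlier work is discussed in the last section.

## 1. The critical factor

We observe $X_i=\kappa_i\theta_i+n^{-1/2}Z_i$, for $i\ge1$, where the $Z_i$ are independent standard normal variables, $\kappa_i>0$, and $i^p\kappa_i\to1$ for some $p\ge0$. Any other positive limit can be absorbed in $n$. Given $\alpha$, the prior is $\Pi_\alpha=\bigotimes_iN(0,i^{-1-2\alpha})$. The hyperprior has density proportional to $\lambda$ on $(0,A]$, where, for some $c>0$ and $\zeta>-1$,
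$$c\,\alpha^\zeta e^{-\alpha/c}\le\lambda(\alpha)\le\alpha^\zeta/c,\qquad\alpha>0.\tag{1.1}$$
This includes all hyperpriors of [13] that are bounded on the interval $(0,c_1]$ appearing there.

Fix $\gamma\in(0,1)$. Let $\hat\theta_n$ be the posterior mean and $\hat r_{n,\gamma}$ the radius of the $\ell^2$-ball around $\hat\theta_n$ of posterior mass $1-\gamma$. The credible sets are
$$\hat C_n(L)=\{\theta:\|\theta-\hat\theta_n\|\le L\hat r_{n,\gamma}\}.$$
For fixed $L_0>1$, $\rho\ge2$ and $N_0\ge2$, the polished tail class $\Theta_{pt}$ consists of all $\theta\in\ell^2$ with
$$\sum_{i\ge M}\theta_i^2\le L_0\sum_{M\le i\le\rho M}\theta_i^2\qquad\text{for all integers }M\ge N_0,$$
and with $\theta_1=0$, the convention of [12, Section 2.1]. No bound on $\|\theta\|$ is imposed. Define $q$, $b$ and $\Lambda$ by
$$q=1-1/L_0=\rho^{-b},\qquad\Lambda=(1+2p)\rho^{2p}(\rho-1)L_0.$$

For $s>1+2p$ and $x>0$, put
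$$v(x)=\frac{x^s}{1+x^s},\qquad w=1-v,\qquad\varphi_t(x)=x^{-2p}\bigl(v(x)-v(x/t)\bigr).$$
Call a measure $\nu$ on $(0,\infty)$ *feasible* if
$$\nu(x,\infty)\le L_0\,\nu(x,\rho x]\quad(x>0),\qquad\int\varphi_t\,d\nu\le t-1\quad(t>1).\tag{1.2}$$
Let $D_s$ be the supremum of $\int v^2\,d\nu$ over feasible $\nu$. With $s=1+2A+2p$, define
$$L_*(A)^2=\frac{2A}{s}+(s-1)\frac{\sin(\pi(1+2p)/s)}{\sin(\pi/s)}\,D_s.\tag{1.3}$$

**Theorem 1.1.** *Let $A>0$ be fixed, or let $A=A_n\to\infty$ with $A_n=o(\log n/\log\log n)$. Then*
$$\inf_{\theta\in\Theta_{pt}}P_\theta\bigl(\theta\in\hat C_n(L_n)\bigr)\to\begin{cases}1,&\text{if }\liminf L_n/L_*(A)>1,\\0,&\text{if }\limsup L_n/L_*(A)<1.\end{cases}$$
*Furthermore, if $A>b/2$ is fixed and $L<L_*(A)$, then there is a single $\theta\in\Theta_{pt}$ with $\liminf_nP_\theta(\theta\in\hat C_n(L))=0$.*

The threshold does not depend on $\gamma$, $\lambda$ or $N_0$. The next theorem bounds it, gives its exact growth, and reduces its computation to a zero-sum game on a square.

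**Theorem 1.2.** *Let $s=1+2A+2p$.*

(i) *The function $L_*$ is increasing, $L_*(A)^2\le1+\Lambda s$, and $L_*(A)^2\sim2\Lambda A$ as $A\to\infty$.*

(ii) *If $b\ge1+2A$, then $D_s=0$. Otherwise, with $Q$ ranging over the probability measures on $[1,\rho]$,*
$$\frac1{D_s}=\inf_Q\sup_{1<t\le\rho}\int\frac{\sum_{k\in\mathbb Z}q^k\varphi_t(u\rho^k)}{(t-1)\sum_{k\in\mathbb Z}q^kv(u\rho^k)^2}\,dQ(u).$$

(iii) *If $p=0$, then $2A/b\le L_*(A)^2\le2AL_0(\rho-1)$.*

For growing $A_n$, the result of [13] requires $A_n\lesssim\sqrt{\log n}$ and uses a factor of order $(3\rho^{3(1+2p)})^{A_n}$. In our wider range the critical factor is asymptotic to
$$\sqrt{2(1+2p)\rho^{2p}(\rho-1)L_0A_n}.$$
For example, if $p=0$ and $\rho=L_0=2$, then $\sqrt{2A}\le L_*(A)\le2\sqrt A$ for every $A$, in place of $24^A$.

The proof compares the error of the center with the radius (Section 2), solves the limiting extremal problem (Section 3), and connects the two (Section 4). The boundary case $L=L_*(A)$ is not treated.

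## 2. Center and radius of the ball

We index the priors by
$$s=1+2\alpha+2p,\qquad N=n^{1/s},\qquad y=\log N\in J=[y_A,y_0],$$
where $y_A$ and $y_0$ correspond to $\alpha=A$ and $\alpha=0$. Uniformly on $J$, eventually $s\le\log n$ and $N$ exceeds any given power of $\log n$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $y$ or $\theta$. Put
$$\omega_i=n\kappa_i^2i^{-1-2\alpha},\quad w_i=\frac{\omega_i}{1+\omega_i},\quad v_i=1-w_i,\quad\sigma_i^2=\frac1{n\kappa_i^2},\quad a_i=\frac{s\log i}{y}.$$
Then $\partial_yw_i=a_iw_iv_i$, and
$$w_i\asymp1\wedge(N/i)^s,\quad v_i\asymp1\wedge(i/N)^s,\quad a_iw_i\lesssim s,\quad w_i\sigma_i^2\lesssim N^{-1-2\alpha}.\tag{2.1}$$

Let $Y_i=\sqrt nX_i$. Given $y$, the posterior coordinates are independent and normal, with means $\hat\theta_{y,i}=w_i\sigma_iY_i$ and variances $w_i\sigma_i^2$. The squared bias, the variance and the posterior spread are
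$$B=\sum v_i^2\theta_i^2,\qquad V=\sum w_i^2\sigma_i^2,\qquad R=\sum w_i\sigma_i^2.$$
As functions of $y$, $B$ decreases and $R$ increases, with $R(y_0)=\infty$.

Up to a constant, minus twice the log marginal likelihood is
$$\psi(y)=\sum\bigl(\log(1+\omega_i)-w_iY_i^2\bigr),$$
extended to $y_0$ by continuity. Let $\hat y$ minimize $\psi$ on $J$, and let $\hat\alpha$ be the corresponding regularity. We have $E_\theta\psi'=d-h$, where
$$d=\sum a_iw_i^2,\qquad h=\sum a_iw_i^2i^{1+2\alpha}\theta_i^2=-H',\qquad H=\sum v_i\theta_i^2/\sigma_i^2.$$

Uniformly on $J$,
$$d\sim c_sN,\qquad V\sim V_sN^{-2\alpha},\qquad R\sim R_sN^{-2\alpha},\tag{2.2}$$
where $c_s=s\int_0^\infty w^2$, $V_s=\int_0^\infty x^{2p}w^2$ and $R_s=\int_0^\infty x^{2p}w$. Indeed, the indices $i<\sqrt N$ are negligible, and $w_i\sim w(i/N)$ uniformly over the others. The integrands are unimodal and bounded by one, so their Riemann sums have error $O(1/N)$. In $d$ we may replace $a_i=s(1+\log(i/N)/y)$ by $s$, because $\sum|\log(i/N)|w_i^2\lesssim N$.

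For $\alpha>0$, beta integrals give
$$c_s=\frac{\pi(1-1/s)}{\sin(\pi(1-1/s))},\qquad R_s=\frac{\pi/s}{\sin(\pi(1+2p)/s)}\ge\frac1{2\alpha},\qquad V_s=\frac{2\alpha}sR_s.$$
Note that $V_s\asymp1$, that $c_s$ is increasing with $\max(1,s-1)\le c_s\le s$, and that
$$L_*(\alpha)^2=(V_s+c_sD_s)/R_s.\tag{2.3}$$

The following proposition needs no tail condition.

**Proposition 2.1.** *Let $\delta=(\log n)^{-2}$. With $P_\theta$-probability tending to one, uniformly in $\|\theta\|\le n^2$,*
$$|\psi'-(d-h)|\le\delta(d+h)\quad\text{on }J,\tag{2.4}$$
$$\bigl|\,\|\hat\theta_n-\theta\|^2/(B+V)(\hat y)-1\bigr|\le\delta,\tag{2.5}$$
$$(1-\delta)R(\hat y-\delta)\le\hat r_{n,\gamma}^2\le(1+\delta)R(\hat y+\delta)+\delta(B+V)(\hat y).\tag{2.6}$$
*Here the arguments of $R$ are truncated to $J$.*

*Proof.* Consider a process $\xi(y)=\sum b_i(y)(Z_i^2-1)+\sum\tilde b_i(y)Z_i$ with $\operatorname{var}\xi'(y)\le n^C(1+\|\theta\|^2)$ on $J$. With probability tending to one, uniformly in $\theta\in\ell^2$,
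$$|\xi(y)|\le(\log n)^2\operatorname{sd}\xi(y)+n^{-5}(1+\|\theta\|),\qquad y\in J.\tag{2.7}$$
On a grid of mesh $n^{-C'}$ this follows from the Bernstein bound $P(|\xi|>x\operatorname{sd}\xi)\le2e^{-c'x}$. For large $C'$ it extends to $J$ by $|\xi(y)-\xi(y')|^2\le|y-y'|\int_J\xi'^2$ and Markov's inequality.

We apply (2.7) to the centered versions of $\psi'(y)$, $\|\hat\theta_y-\theta\|^2$ and $\|\partial_y\hat\theta_y\|^2$. The polynomial bounds on their derivatives hold because $w_i\lesssim ni^{-1-2p}$ and $a_i\le\log n\log i$. By (2.1) and (2.2),
$$\operatorname{var}\psi'\lesssim s^2N+sh\lesssim(d+h)^2/N,$$
$$\operatorname{var}\|\hat\theta_y-\theta\|^2\le4\max_i(w_i^2\sigma_i^2)(B+V)\lesssim(B+V)^2/N.$$
The third process has mean $\sum a_i^2w_i^2v_i^2(\theta_i^2+\sigma_i^2)\lesssim s^2(B+V)$, and standard deviation at most $\sqrt2$ times its mean. This proves (2.4). With $\delta_1=(\log n)^{-5}$, it also gives, uniformly on $J$,
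$$\|\hat\theta_y-\theta\|^2=(1+O(\delta_1))(B+V)(y),\qquad\|\partial_y\hat\theta_y\|\lesssim(\log n)^2\|\hat\theta_y-\theta\|.\tag{2.8}$$

The function $E_\theta\psi$ may have several minima. We show that the noise breaks such ties: with probability tending to one,
$$\psi(y)>\psi(\hat y)+(\log n)^2\qquad\text{whenever }|y-\hat y|\ge\delta_1.\tag{2.9}$$
Take a grid of mesh $\delta_1/2$ in $J$. If (2.9) fails, then for two consecutive grid points $y_-<y_+$ the variable
$$G=\min_{y\le y_-}\psi(y)-\min_{y\ge y_+}\psi(y)$$
satisfies $|G|\le(\log n)^2$. Let $N$ and $s$ correspond to $y_-$, and consider the block $N\le i\le(1+1/s)N$. For these indices $\omega_i\asymp1$ and $a_i\ge1/2$ on $[y_-,y_+]$. Increasing one such $Y_i^2$ by $\Delta$ therefore increases $G$ by at least
$$\bigl(w_i(y_+)-w_i(y_-)\bigr)\Delta\gtrsim\delta_1\Delta.$$

An interval of length $l$ has probability at most $\sqrt{2l/\pi}$ under the law of $Y_i^2$. Hence the quantile function $F_i^{-1}$ of $Y_i^2$ satisfies $F_i^{-1}(u+1/2)-F_i^{-1}(u)\ge\pi/8$. In the block write $Y_i^2=F_i^{-1}(U_i+e_i/2)$, with independent $U_i$ uniform on $(0,1/2)$ and $e_i$ uniform on $\{0,1\}$, and condition on all variables except the $e_i$.

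The vectors $(e_i)$ for which $G$ falls in a given interval of length a small multiple of $\delta_1$ form an antichain. By Sperner's theorem an antichain in $\{0,1\}^m$ has at most $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$ elements. Thus
$$P_\theta\bigl(|G|\le(\log n)^2\bigr)\lesssim(\log n)^7\sqrt{s/N}.$$
Summing over the $O((\log n)^6)$ grid cells proves (2.9).

By (2.4) we have $|\psi'|\le n^6$. By (1.1), every interval of length $n^{-6}$ in $J$ has prior mass at least $n^{-C}$. Hence (2.9) implies
$$\Pi\bigl(|y-\hat y|\ge\delta_1\mid X\bigr)\lesssim n^Ce^{-(\log n)^2/2}.\tag{2.10}$$
For $|y-\hat y|\le\delta_1$, Gronwall's inequality and (2.8) give
$$\|\hat\theta_y-\hat\theta_{\hat y}\|\lesssim(\log n)^{-3}\|\hat\theta_{\hat y}-\theta\|.$$
On all of $J$ we have $n^{-1/2}\lesssim\|\hat\theta_y-\theta\|\lesssim n^2$. By (2.10), the last display therefore also holds with $\hat\theta_n$ in place of $\hat\theta_y$. This proves (2.5).

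Finally, given $X$ and $y<y_0$, the squared distance of a posterior draw to $\hat\theta_n$ has
$$\text{mean }m_y=R(y)+\|\hat\theta_y-\hat\theta_n\|^2,\qquad\text{variance}\le4\max_i(w_i\sigma_i^2)\,m_y\lesssim m_y^2/N.\tag{2.11}$$
Chebyshev's inequality, (2.10) and the monotonicity of $R$ give (2.6). ∎

Because $\hat y$ minimizes $\psi$, (2.4) implies
$$h(\hat y)\le(1+3\delta)d(\hat y)\ \text{ if }\hat y<y_0,\qquad h(\hat y)\ge(1-3\delta)d(\hat y)\ \text{ if }\hat y>y_A.\tag{2.12}$$
A bounded change in $y$ changes $s$ and $c_s$ by factors $1+o(1)$. For fixed $t>1$, the integral of $d$ from $y$ to $y+\log t$ is thus asymptotic to $c_sN(t-1)$. Integrating (2.4) gives
$$H(\hat y)-H(\hat y+\log t)\le(1+o(1))\,c_sN(t-1),\tag{2.13}$$
provided $\hat y+\log t\in J$, with $s$ and $N$ evaluated at $\hat y$. This is the origin of the second constraint in (1.2).

## 3. Least favorable tails

In this section we prove Theorem 1.2. For a feasible $\nu$, write $T(x)=\nu(x,\infty)$. Since $\varphi_2$ is positive, and of order $x^{s-2p}$ near zero, (1.2) implies
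$$\int(1\wedge x^{s-2p})\,d\nu<\infty,\qquad T(\rho x)\le qT(x).\tag{3.1}$$
A nonzero feasible measure has infinite total mass. The extremal measures will be mixtures of the lacunary measures
$$\nu_u=\sum_{k\in\mathbb Z}q^k\delta_{u\rho^k},$$
which satisfy the first condition in (1.2) with equality.

*Proof of* (i). We also allow $s=\infty$, with $v=1_{(1,\infty)}$ and $R_\infty=1/(1+2p)$. We first show that $D_s/R_s$ is nondecreasing on $(1+2p,\infty]$.

Let $W$ be a standard logistic variable. Displaying the dependence of $v$ on $s$, we have
$$v_s(x)=P(xe^{W/s}>1),\qquad R_s=Ee^{-(1+2p)W/s}/(1+2p).$$
The characteristic function of $W$ is $\prod_{k\ge1}(1+t^2/k^2)^{-1}$. For $s<s'$, the quotient of the characteristic functions of $W/s$ and $W/s'$ is
$$\prod_{k\ge1}\Bigl((s/s')^2+\frac{1-(s/s')^2}{1+t^2/(ks)^2}\Bigr).$$
This is the characteristic function of a symmetric variable $\log U$. Hence
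$$v_s(x)=Ev_{s'}(xU),\qquad R_s/R_{s'}=EU^{-1-2p}\ge EU^{-2p},$$
where the inequality follows from symmetry.

Given $\nu$ feasible for $s$, define $\nu'$ by $\int f\,d\nu'=E\,U^{2p}\int f(xU)\,d\nu(x)$. The first condition in (1.2) is preserved by dilation and mixing. The integral of $\varphi_t$ for $(s',\nu')$ equals that for $(s,\nu)$. So $\nu'$ is feasible for $s'$. By the Cauchy–Schwarz inequality,
$$\int v_s^2\,d\nu\le EU^{-2p}\int v_{s'}^2\,d\nu'\le\frac{R_s}{R_{s'}}D_{s'}.$$
This proves the claim, and by (2.3) the function $L_*$ is increasing.

For $s=\infty$ the second constraint reads $\int_{(1,t]}x^{-2p}\,d\nu\le t-1$. It follows that
$$\nu(1,\infty)\le L_0\,\nu(1,\rho]\le L_0\rho^{2p}(\rho-1).$$
Thus $D_s/R_s\le\Lambda$ for every $s$, and $L_*^2\le1+\Lambda s$.

Conversely, for $1<u<\rho$ take
$$\nu=(u-1)u^{2p}\nu_u,\qquad\text{so that}\quad\nu(1,\infty)=L_0u^{2p}(u-1).\tag{3.2}$$
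This is feasible for $s=\infty$, since $(k+1)(u-1)\le u\rho^k-1$ for $k\ge0$.

As $s\to\infty$, the functions $t\mapsto\int\varphi_t\,d\nu$ are increasing and uniformly bounded. By dominated convergence they tend to the function for $s=\infty$, except at the atoms of $\nu$. Their derivatives tend to zero uniformly on $[1,\sqrt u]$, which contains no atom. Hence, for every $\varepsilon\in(0,1)$, the measure $(1-\varepsilon)\nu$ is feasible for all large $s$. Also $\int v_s^2\,d\nu\to\nu(1,\infty)$. Letting $\varepsilon\downarrow0$ and $u\uparrow\rho$ gives $D_s/R_s\to\Lambda$. ∎

*Proof of* (ii). By (3.1), $T(x)=o(x^{-1-2A})$ as $x\downarrow0$, whereas $T(x)$ is at least a positive multiple of $x^{-b}$ near zero unless $\nu=0$. This settles the case $b\ge1+2A$.

Suppose that $b<1+2A$. Let $g(x)=\int_0^xr^{-2p}v'(r)\,dr$, which is of order $1\wedge x^{1+2A}$. With $z=x^s$, $\tau=t^s$ and $a=2p/s$, differentiation gives
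$$\frac{d(v^2)}{dg}=2x^{2p}v(x),\qquad\frac{d\varphi_t}{dg}=(\tau-1)\Bigl(\frac{1-a-az}{\tau+z}-\frac z{\tau+z}\cdot\frac{1+z}{\tau+z}\Bigr).$$
The first derivative increases in $x$ and the second decreases. Thus, as functions of $g$, the objective $v^2$ is convex and every constraint $\varphi_t$ is concave.

A nonzero feasible $\nu$ is the image of Lebesgue measure on $(0,\infty)$ under the nonincreasing map $x(m)=\inf\{x:T(x)\le m\}$. By (3.1), $x(qm)\le\rho x(m)$. For $m_0>0$ define
$$\tilde x(q^km)=\rho^kx(m),\qquad qm_0<m\le m_0,\quad k\in\mathbb Z.$$
The image $\tilde\nu$ of Lebesgue measure under $\tilde x$ is $\int_{qm_0}^{m_0}\nu_{x(m)}\,dm$, and
$$\tilde x\ge x\ge x(m_0)\ \text{ on }(0,m_0],\qquad\tilde x\le x\le x(m_0)\ \text{ on }(m_0,\infty).\tag{3.3}$$

We claim that $m_0$ can be chosen so that $\int g\,d\tilde\nu=\int g\,d\nu$. This is clear if $x(qm)=\rho x(m)$ almost everywhere. Otherwise the inequality is strict on a set $E$ of positive measure within a compact subinterval of $(0,\infty)$.

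For small $m_0$ we then have $\tilde x(m)\le x(qm)/\rho<x(m)$ on $E$. This causes a fixed loss in the integral of $g$, while the gain is at most $m_0\sup g$. For large $m_0$ we have $\tilde x(qm)\ge\rho x(m)>x(qm)$ on $E$. This causes a fixed gain, while the loss is at most $\int_{m_0}^\infty g(x(m))\,dm\to0$. As $b<1+2A$, the integral $\int g\,d\tilde\nu$ is finite and continuous in $m_0$, and the claim follows.

Let $k_t$ be the value of $d\varphi_t/dg$ at $x(m_0)$. The function $\varphi_t-k_tg$ increases up to $x(m_0)$ and decreases afterwards. By (3.3) and the choice of $m_0$, it follows that $\int\varphi_t\,d\tilde\nu\le\int\varphi_t\,d\nu$. In the same way $\int v^2\,d\tilde\nu\ge\int v^2\,d\nu$. Since $\nu_{\rho u}=\nu_u/q$, we may restrict the supremum defining $D_s$ to mixtures of the $\nu_u$ with $1\le u\le\rho$.

For such a mixture, the function $\Phi(t)=\int\varphi_t\,d\nu$ satisfies $\Phi(\rho t)=\Phi(\rho)+q\rho^{-2p}\Phi(t)$. By induction, the constraints with $t\le\rho$ imply all others. Writing the mixture as a multiple of $\int\nu_u\,(\int v^2\,d\nu_u)^{-1}\,dQ(u)$ gives the formula. ∎

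*Proof of* (iii). Now $L_*^2=2A(D_s+1/s)$. For a nonzero feasible $\nu$, put
$$F(t)=\int v(x/t)\,d\nu(x)=E\,T(te^{-W/s}).$$
Then $F(\rho t)\le qF(t)$, and $\int v(x/t)^2\,d\nu=F(t)+tF'(t)/s$.

Since $F(0+)=\infty$, feasibility shows that $F(t)+t$ attains its minimum at some $t_0\in(0,1]$. At this point $F'(t_0)=-1$, and comparison with $\rho t_0$ gives $F(t_0)\le L_0(\rho-1)t_0$. Hence
$$\int v^2\,d\nu\le\int v(x/t_0)^2\,d\nu\le L_0(\rho-1)-1/s,$$
which gives the upper bound.

The lower bound is trivial if $b\ge s$. Otherwise take $T(x)$ proportional to $x^{-b}$, normalized so that $F(t)=t^{-b}/b$. This measure is feasible by the convexity of $F$, and $\int v^2\,d\nu=1/b-1/s$. ∎

## 4. Coverage on either side of the threshold

We now prove Theorem 1.1. Whenever Proposition 2.1 applies, we argue along an arbitrary sequence of observations in its events, and pass to subsequences freely.

### Above the threshold

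Since $\log i/\log N\gtrsim i/N$ for $2\le i\le N$, every $\theta\in\Theta_{pt}$ satisfies
$$\frac{h(y)}{d(y)}\gtrsim N^{2\alpha}\sum_{i\le N}(i/N)^{2+2\alpha}\theta_i^2\ge\sum_{i\le N}(i/N)^2\theta_i^2.$$
The polished tail condition at $M=\lfloor N/\rho\rfloor$ bounds $\sum_{i>N}\theta_i^2$ by $L_0\sum_{N/(2\rho)\le i\le N}\theta_i^2$. Together with (2.1), this gives, for all $y\in J$ and $0<\eta<1$,
$$B(y_0)\lesssim\frac{h(y)}{d(y)},\qquad N^{2\alpha}B(y)\lesssim(2\rho)^{2\alpha}\frac{h(y)}{d(y)},\qquad N^{2\alpha}\sum_{i\le\eta N}v_i^2\theta_i^2\lesssim\eta^{2\alpha}\frac{h(y)}{d(y)}.\tag{4.1}$$
Take any sequence $\theta=\theta^{(n)}\in\Theta_{pt}$. We may assume that $B(y_0)$ either tends to infinity or is bounded.

*Large signals.* Suppose that $B(y_0)\to\infty$. By (4.1), $h/d\to\infty$ uniformly on $J$. Since $v_i(y_0)\gtrsim1/n$, we have $\|\theta\|^2\lesssim n^2B(y_0)$, so the last term of (2.7) is $o(h)$. Thus $\psi'\le-h/2$ on $J$, with probability tending to one.

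As $|dy/d\alpha|=2y/s$, this implies $\partial_\alpha\psi\ge2K_n$, with $K_n\asymp e^{y_A}B(y_0)$. The posterior law of $\alpha$ is therefore stochastically smaller than the law with density proportional to $\lambda(\alpha)e^{-K_n\alpha}$ on $(0,A]$. By (1.1), the latter density is at most a constant times the gamma density with shape $1+\zeta$ and rate $K_n$.

We have $v_i(y)\lesssim n^{2\alpha}v_i(y_0)$. Indeed, the quotient is at most $i^{2\alpha}$, and $v_i(y_0)\gtrsim1$ for $i>n$. Since $K_n\gg\log n$ and $V(y_0)\asymp1$,
$$\|\hat\theta_n-\theta\|\lesssim E(n^{2\alpha}\mid X)\,B(y_0)^{1/2}+\Bigl(\sum w_i(y_0)^2\sigma_i^2Z_i^2\Bigr)^{1/2}=O_P\bigl(B(y_0)^{1/2}\bigr).$$
On the other hand, for large $C$ the event $\alpha\le C/K_n$ has posterior mass at least $(1+\gamma)/2$. On this event $R\gtrsim N^{-2\alpha}/\alpha\gtrsim K_n$. By (2.11), which holds for every $\theta$, we get $\hat r_{n,\gamma}^2\gtrsim K_n\gg B(y_0)$. The ratio of error to radius thus tends to zero in probability.

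From now on $B(y_0)$ is bounded. Then $\|\theta\|\lesssim n$, and by Proposition 2.1 it suffices to show that
$$(B+V)(\hat y)\le(1+o(1))\,L_*(A)^2R(\hat y-\delta).\tag{4.2}$$
We evaluate $N$ at $\hat y$, and assume that $\hat\alpha\to\alpha\in[0,\infty]$.

*The case $\alpha=0$.* The quantity $N^{2\hat\alpha}(B+V)(\hat y)$ is bounded. This holds by assumption if $\hat y=y_0$, and by (2.12) and (4.1) otherwise. By (2.2), $N^{2\hat\alpha}R(\hat y-\delta)\to\infty$, and (4.2) follows.

In the two remaining cases $y_0-\hat y\to\infty$. Hence (2.13) holds for every $t>1$, and $h(\hat y)\lesssim d(\hat y)$. Also $R(\hat y-\delta)\sim R(\hat y)$.

*The case $0<\alpha<\infty$.* Let $s=1+2\alpha+2p$ and
$$\nu^{(n)}=c_s^{-1}N^{2\hat\alpha}\sum_i\theta_i^2\,\delta_{i/N}.$$
By (4.1), $\nu^{(n)}(x,\infty)$ is bounded for each $x>0$. The polished tail condition gives
$$\nu^{(n)}(\rho x+\rho/N,\infty)\le q\,\nu^{(n)}(x,\infty),\qquad x\ge N_0/N,$$
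so no mass escapes to infinity. By Helly's theorem, along a subsequence the tails converge, at continuity points, to those of a measure $\nu$ that satisfies the first condition in (1.2).

The left side of (2.13), divided by $c_sN$, is the $\nu^{(n)}$-integral of a nonnegative function that converges to $\varphi_t$ locally uniformly on $(0,\infty)$. By Fatou's lemma $\nu$ is feasible. The third bound in (4.1) shows that no bias is lost near zero. Therefore
$$N^{2\hat\alpha}B(\hat y)\to c_s\int v^2\,d\nu\le c_sD_s.$$
By (2.2) and (2.3), the limit of $(B+V)(\hat y)/R(\hat y)$ is at most $L_*(\alpha)^2$. Since $L_*$ is increasing, (4.2) follows.

*The case $\alpha=\infty$.* Fix $\eta>0$, and put $M=\lceil(1+\eta)N\rceil$ and $t=\rho(1+2\eta)$. Uniformly in $N/2<i\le\rho M$, both $\omega_i(\hat y+\log t)$ and $\omega_i(\hat y+\log t)/\omega_i(\hat y)$ tend to infinity. Hence $v_i(\hat y+\log t)=o(v_i(\hat y))$ for these indices. Moreover $v_i(\hat y)\to1$ uniformly in $i\ge M$. Using the polished tail condition at $M$, and then (2.13), we find
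$$\begin{aligned}\sum_{i>N/2}v_i^2\theta_i^2&\le(1+o(1))L_0\sum_{N/2<i\le\rho M}v_i\theta_i^2\\&\le(1+o(1))L_0\frac{(\rho M)^{2p}}n\bigl(H(\hat y)-H(\hat y+\log t)\bigr)\\&\le(1+o(1))L_0\,t^{2p}(t-1)\,2\hat\alpha N^{-2\hat\alpha}.\end{aligned}$$
By (4.1), the indices $i\le N/2$ contribute $o(N^{-2\hat\alpha})$ to $B(\hat y)$. Also $V(\hat y)\le R(\hat y)\sim N^{-2\hat\alpha}/(1+2p)$. As $\eta$ is arbitrary, $(B+V)(\hat y)/R(\hat y)\le(1+o(1))2\Lambda\hat\alpha$. Now (4.2) follows from Theorem 1.2(i).

### Below the threshold

Here $s$ and $N$ correspond to $\alpha=A$. If $A$ is fixed, let $\nu$ be feasible with $\int v^2\,d\nu$ close to $D_s$. If $A\to\infty$, let $\nu$ be the measure (3.2) with $u$ close to $\rho$, and read $v$ as $1_{(1,\infty)}$. In both cases $\int(1\wedge x^{s_0-2p})\,d\nu<\infty$ for a fixed $s_0>1+2p$ with $s_0\le s$ eventually.

For small $\varepsilon>0$, set $\theta_1=0$ and
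$$\theta_i^2=(1-\varepsilon)\,c_sN^{-2A}\,\nu\Bigl(\frac{i-1}N,\frac iN\Bigr],\qquad i\ge2.\tag{4.3}$$
Since $\lfloor\rho M\rfloor\ge\rho(M-1)$, this sequence belongs to $\Theta_{pt}$. It satisfies $\|\theta\|^2\lesssim sN$, so Proposition 2.1 applies. By (2.1) and dominated convergence,
$$\begin{aligned}\frac{H(y_A+\log t)}{c_sN}&\to(1-\varepsilon)\int v(x/t)\,x^{-2p}\,d\nu,\\ \frac{B(y_A+\log t)}{c_sN^{-2A}}&\to(1-\varepsilon)\int v(x/t)^2\,d\nu.\end{aligned}\tag{4.4}$$
This holds for every $t\ge1$, except at the atoms of $\nu$ when $A\to\infty$. In particular it holds at $t=1$.

By (2.4),
$$\psi(y)-\psi(y_A)\ge(1-\delta)\int_{y_A}^yd-(1+\delta)\bigl(H(y_A)-H(y)\bigr).\tag{4.5}$$
Fix $1<t_1<t_2$. Feasibility, (4.4) and the monotonicity of $H$ show that eventually
$$H(y_A)-H(y_A+\log t)\le(1-\varepsilon/2)\,c_sN(t-1),\qquad t_1\le t\le t_2.$$
So the right side of (4.5) is positive at $y=y_A+\log t$ for these $t$. If $t_2$ is large, it is also positive for all $t>t_2$, because $H(y_A)=O(c_sN)$. As $t_1>1$ is arbitrary, $\hat y-y_A\to0$.

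Since $B$ is decreasing, (2.2) and (4.4), with $t\downarrow1$, now give
$$\frac{(B+V)(\hat y)}{R(\hat y+\delta)}\ge(1-o(1))\,\frac{V_s+(1-\varepsilon)c_s\int v^2\,d\nu}{R_s}.$$
By the choice of $\nu$ and $\varepsilon$, the right side eventually exceeds any prescribed fraction of $L_*(A)^2$. Because $\delta L_*(A)^2\to0$, (2.5) and (2.6) give the same conclusion for $\|\hat\theta_n-\theta\|^2/\hat r_{n,\gamma}^2$. Hence the coverage tends to zero.

For the final assertion, let $A>b/2$ be fixed. By Theorem 1.2(ii) we may take $\nu$ to be a mixture of the $\nu_u$, restricted to a large interval $(0,x_0]$. The restriction is feasible, since $(T(\rho x)-T(x_0))_+\le q(T(x)-T(x_0))_+$. The sequences $\theta^{(n)}$ in (4.3) then have finite support, and $\|\theta^{(n)}\|^2\lesssim N^{b-2A}\to0$.

Put $\theta_i^2=\sum_j(\theta_i^{(n_j)})^2$ for a rapidly increasing sequence $n_j$. The polished tail condition is linear in the squared coordinates, so $\theta\in\Theta_{pt}$. At sample size $n_j$, the other summands increase $B$, and add to $H$ at most
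$$\sum_{l<j}\sum_ii^{1+2A}\bigl(\theta_i^{(n_l)}\bigr)^2+Cn_j\sum_{l>j}\|\theta^{(n_l)}\|^2.$$
This is $o(N)$ if the $n_j$ increase fast enough. The preceding argument then applies along $n_j$, and the proof of Theorem 1.1 is complete. ∎

The assumptions of [13] differ slightly from ours. If only $\kappa_i\asymp i^{-p}$, then (2.2) and (2.13) hold up to constants, and Proposition 2.1 and (4.1) are unchanged. The first half of the proof then still gives coverage for a large constant $L$ when $A$ is fixed, and for a large multiple of $\sqrt{A_n}$ when $A_n\to\infty$. If $\lambda$ is a probability density, then the upper bound in (1.1) is used only for large signals. It is not needed for coverage over bounded subsets of $\Theta_{pt}$.

## 5. Regular truths and the ordinary credible ball

The factor $L_*$ protects against the worst member of $\Theta_{pt}$. For a truth with regularly decaying tails, the posterior radius is asymptotically equal to the actual error.

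**Theorem 5.1.** *Let $A$ and $\theta\in\ell^2$ be fixed, and let $0<\beta<A$.*

(i) *If $T(x)=\sum_{i>x}\theta_i^2$ is regularly varying at infinity with index $-2\beta$, then $\|\hat\theta_n-\theta\|/\hat r_{n,\gamma}\to1$ in $P_\theta$-probability. Thus the coverage of $\hat C_n(L)$ tends to one for $L>1$, and to zero for $L<1$.*

(ii) *If $\theta_i^2=\tau i^{-1-2\beta}$ for $i\ge2$, then*
$$P_\theta\bigl(\theta\in\hat C_n(1)\bigr)\to\begin{cases}1,&\text{if }\tau>1,\\0,&\text{if }0<\tau<1.\end{cases}$$

By the strong law and partial summation, (i) applies to almost every draw from $\Pi_\beta$, and to its nonzero multiples. In (ii) it is the larger signals that are covered. For the fixed prior $\Pi_\beta$ the direction is the opposite, since then $B\sim\tau(R-V)$.

*Proof.* We argue on the events of Proposition 2.1, evaluate all quantities at $\hat y$, and assume that $\hat\alpha\to\alpha$. Constants may now depend on $\theta$.

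If $\alpha<\beta$, choose $\beta'\in(\alpha,\beta)$. Then $\sum i^{2\beta'}\theta_i^2<\infty$, and hence $h\lesssim\sup_iw_ii^{1+2\hat\alpha-2\beta'}=o(N)$. This contradicts (2.12), so $\alpha\ge\beta$.

The measures $\sum_i\theta_i^2\delta_{i/N}/T(N)$ have tails $T(Nx)/T(N)\to x^{-2\beta}$. Potter's bound [3, Theorem 1.5.6] gives $T(Nx)/T(N)\lesssim x^{-2\beta-1/2}$ for $x\le1$. We may therefore pass to the limit in integrals of functions bounded by a multiple of $1\wedge x^{1+2\hat\alpha}$. With $m_n=2\beta N^{2\hat\alpha}T(N)$ and $s=1+2\alpha+2p$, this gives
$$h/N\sim m_n\,s\int wv\,x^{-1-2\beta-2p}\,dx,\qquad N^{2\hat\alpha}B\sim m_n\int v^2x^{-1-2\beta}\,dx.$$
By (2.12) the sequence $m_n$ is bounded, which forces $\alpha=\beta$. Hence $\hat y$ is an interior point of $J$, and $h/d=1+O(\delta)$.

Since $v=x^sw$, the right sides in the display now equal $m_nc_s$ and $m_n(R_s-V_s)$. It follows that $m_n\to1$ and $B+V\sim R$. By (2.5) and (2.6) this proves (i).

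For (ii), put $\epsilon=2(\hat\alpha-\beta)$ and $m=\tau N^\epsilon$. By the above $m\to1$, so that
$$\epsilon\sim-\log\tau/\log N,\qquad\delta=o(|\epsilon|).$$
We have
$$h=m\sum_ia_iw_i^2(i/N)^\epsilon,\qquad B=m\sum_{i\ge2}\sigma_i^2w_iv_i(i/N)^\epsilon+O(n^{-2}).$$
Let $E_1$ and $E_2$ be the means of $\log x$ under the densities proportional to $w^2$ and $x^{2p}wv$, respectively. The quotient of the second function by the first is the strictly increasing function $x^{s+2p}$, so $E_2>E_1$. Both functions are bounded near zero and decay like an integrable power at infinity. Expanding $(i/N)^\epsilon$ to first order therefore gives
$$h/d=m\bigl(1+\epsilon E_1+o(\epsilon)\bigr),\qquad B/(R-V)=m\bigl(1+\epsilon E_2+o(\epsilon)\bigr).$$

We eliminate $m$ using $h/d=1+O(\delta)$. Near $\hat y$ we have $R'=\sum a_iw_iv_i\sigma_i^2\lesssim R$, so (2.6) gives $\hat r_{n,\gamma}^2=(1+O(\delta))R$. Since $(R-V)/R\to(1+2p)/s$, we conclude that
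$$\frac{\|\hat\theta_n-\theta\|^2}{\hat r_{n,\gamma}^2}=1-(1+o(1))\frac{(1+2p)(E_2-E_1)\log\tau}{\log n}.$$
This is eventually below one if $\tau>1$, and above one if $\tau<1$. ∎

## 6. Related work

The polished tail condition was introduced in [12], which proves coverage of the empirical Bayes ball. The hierarchical version in [13] is the result sharpened here. Splitting the expected score into a signal term and a penalty term, as in Section 2, goes back to [7]. Sequences with gaps were used in [12] to show that coverage can fail outside the polished tail class. Coverage for a fixed regularity is studied in [8].

Coverage after a sufficiently large blow-up has since been obtained under the weaker excessive bias restriction for a different prior [2], and for sieve priors [10]. For empirical Bayes smoothing splines, [11] discusses an explicit sufficient factor. That a diverging factor can be necessary is shown for sieve priors in [10], for squared exponential priors in [5], and for neural networks in [9]. These papers give sufficient factors or orders of magnitude. We know of no earlier determination of the critical constant for the present prior.

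Three tools come from elsewhere. The antichain argument for (2.9) is that of Erdős [4], combined with a Bernoulli decomposition as in [1]. The factorization in the proof of Theorem 1.2(i) is the classical self-decomposability of the logistic law. The single-crossing comparison following (3.3) is a form of the cut criterion of [6].
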